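\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prox}{{\rm Prox}}

\begin{document}

\title{\bf Adaptive Sieving without Multipliers: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive sieving (AS) strategy of Lin, Yuan, Sun and Toh computes the solution path of a sparse model from small, inexactly solved problems. We give a short proof of its convergence theorem. The proof rests on one observation: a proximal point that lies in a subspace is also the proximal point for the regularizer restricted to that subspace. It needs no Lagrange multiplier and no constraint qualification. For the residual-based sieving rule that the same authors introduced later, it covers every closed proper convex regularizer. For the original rule, finite termination is false in that generality, already for the group lasso. We prove it for exactly those regularizers for which the sieving loop cannot stall from any starting index set. They include the weighted exclusive lasso, the lasso and the elastic net.
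\end{abstract}

\medskip
\noindent{\bf Keywords:} Adaptive sieving, finite termination, proximal mapping, exclusive lasso
\\[5pt]
{\bf AMS subject classification:} 90C06, 90C25

\section{Introduction}

Given a convex differentiable loss $\Phi:\R^n\to\R$ and a closed proper convex regularizer $p:\R^n\to(-\infty,+\infty]$, consider the models
\begin{align}
\min_{x\in\R^n}\ \Big\{\Phi(x)+\lambda p(x)\Big\},\qquad \lambda>0. \tag{$\mbox{P}_\lambda$}\label{eq:model}
\end{align}
A guiding example is the weighted exclusive lasso regularizer \cite{kowalski,zhou},
\begin{align}
\Delta^{\mathcal G,w}(x):=\sum_{g\in\mathcal G}\Big(\sum_{j\in g}w_j|x_j|\Big)^2,\label{eq:exclusive}
\end{align}
where $\mathcal G$ partitions $\{1,\dots,n\}$ and the weights $w_j$ are positive. The accuracy of a point is measured by the proximal residual
\begin{align*}
R_\lambda(x):=x-\Prox_{\lambda p}(x-\nabla\Phi(x)),
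\end{align*}
whose zeros are the solutions of \eqref{eq:model}.

When the solutions are sparse, it is natural to optimize over a few coordinates, add those that fail an optimality test, and repeat. Such working set methods are surveyed in \cite[Section 6.1]{bach}. Lin, Yuan, Sun and Toh \cite{source} introduced an inexact method of this kind, called adaptive sieving, whose test inspects $\partial p$ one coordinate at a time. Their main convergence result \cite[Theorem 1, with Proposition 2]{source} asserts that, for given $\lambda_0>\dots>\lambda_k>0$ and $\epsilon\ge0$, the method stops after finitely many steps and returns points with $\|R_{\lambda_i}(x^*(\lambda_i))\|\le\epsilon$. This result is our subject. The other two theorems of \cite{source} concern the inner solver and play no role here.

We know of two arguments for it. The one in \cite{source}, adapted in \cite{multitask} to the multi-task lasso, writes the Karush-Kuhn-Tucker (KKT) system of the reduced problem and assembles a subgradient of $p$ from its coordinates. That last step is not valid for every $p$. In later work, Yuan, Lin, Sun and Toh \cite[Theorem 1]{mpc} test the coordinates of $R_\lambda$ instead, and give the simplest earlier proof known to us. They take a multiplier for the reduced problem, compare two subgradients by the monotonicity of $\partial p$, cancel the multiplier by orthogonality, and apply the Cauchy-Schwarz inequality. Both arguments thus begin with a multiplier, which need not exist when $p$ takes the value $+\infty$.

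We instead put the constraint into the regularizer. The two points whose difference is $R_\lambda(x)$ then become values of one proximal mapping, at arguments that differ by the error of the inner solver. The underlying agreement of a full and a reduced proximal step is elementary, and we do not claim it as new. Chen et al.\ \cite[Proposition 3.1]{hpr} use such an agreement to bound the error of sieved iterations in linear programming. Our point is that it gives the convergence of AS at once.

The paper makes the following contributions.
\begin{itemize}[noitemsep,topsep=2pt]
\item[1] We derive the convergence theorem from one four-sentence estimate, which serves for the initialization and for both sieving rules.
\item[2] For the rule of \cite{mpc}, the proof is valid for all closed proper convex $p$, and it permits a weaker stopping test for the inner solver.
\item[3] For the rule of \cite{source}, we prove the accuracy claim for all $p$. We show that the termination claim is false as stated, and prove it under a condition on $p$ which is also necessary when the starting index set is arbitrary.
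\end{itemize}

Section \ref{sec:as} recalls the strategy and proves the theorem. Section \ref{sec:condition} examines the condition needed by the original rule, and Section \ref{sec:conclusion} concludes.

\vspace{0.2cm}
\noindent\textbf{Notations and preliminaries:} Write $[n]:=\{1,\dots,n\}$, and let $e_j$ be the $j$-th unit vector. For ${\cal C}\subseteq\R^n$, let $({\cal C})_j:=\{v_j\mid v\in{\cal C}\}$. For $I\subseteq[n]$, set
\begin{align*}
\bar I:=[n]\setminus I,\qquad L_I:=\{x\in\R^n\mid x_{\bar I}=0\},\qquad
p_I(x):=\begin{cases}p(x)&\mbox{if }x\in L_I,\\+\infty&\mbox{otherwise.}\end{cases}
\end{align*}
We only consider sets $I$ for which $L_I$ meets ${\rm dom}\,p$, so that $p_I$ is closed, proper and convex.

For a closed proper convex function $q$, $\Prox_q(u)$ is the unique minimizer of $q+\frac12\|\cdot-u\|^2$. We use two textbook facts \cite[Theorems 3.72, 6.39 and 6.42]{beck}. First,
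\begin{align}
\|\Prox_q(u)-\Prox_q(u')\|\le\|u-u'\|,\quad\forall\,u,u'\in\R^n.\label{eq:nonexp}
\end{align}
Second, for any convex differentiable $\Psi:\R^n\to\R$,
\begin{align}
x\mbox{ minimizes }\Psi+q\iff-\nabla\Psi(x)\in\partial q(x)\iff x=\Prox_q(x-\nabla\Psi(x)).\label{eq:fermat}
\end{align}

\section{Convergence of adaptive sieving}
\label{sec:as}

In this section, we state the AS strategy with both of its sieving rules and prove that it converges.

\subsection{The strategy and its two sieving rules}

For a fixed $\lambda>0$, we say that $x$ \emph{solves the reduced problem on $I$ with error $\delta\in L_I$} if
\begin{align}
x\in\underset{y\in\R^n}{\arg\min}\ \Big\{\Phi(y)-\langle\delta,y\rangle+\lambda p_I(y)\Big\}.\label{eq:reduced}
\end{align}
The vector $\delta$ records the inexactness of the inner solver. Given such an $x$, the subdifferential rule of \cite{source} selects
\begin{align}
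J=\Big\{j\in\bar I\ \Big|\ -(\nabla\Phi(x))_j\notin\lambda(\partial p(x))_j+[-\tau,\tau]\Big\},\qquad\tau:=\frac{\epsilon}{\sqrt{2|\bar I|}},\tag{S}\label{eq:S}
\end{align}
and the residual rule of \cite{mpc} selects
\begin{align}
J=\big\{j\in\bar I\mid(R_\lambda(x))_j\ne0\big\}.\tag{R}\label{eq:R}
\end{align}
In both cases $J=\emptyset$ if $\bar I=\emptyset$. With rule \eqref{eq:S}, Algorithm \ref{alg:as} is \cite[Algorithm 1]{source}, with the same tolerances and without the iteration counters.

\begin{algorithm}[H]\small
\caption{Adaptive sieving along a path of parameters}
\label{alg:as}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\lambda_0>\dots>\lambda_k>0$, $\epsilon\ge0$, and a rule. Put $\epsilon'=\epsilon/\sqrt2$ for \eqref{eq:S} and $\epsilon'=\epsilon$ for \eqref{eq:R}.
\STATE \textbf{Initialization}: for $\lambda=\lambda_0$, let $x^*(\lambda_0)$ solve \eqref{eq:reduced} on $[n]$ with $\|\delta\|\le\epsilon$. Set $I={\rm supp}(x^*(\lambda_0))$.
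\FOR{$\lambda=\lambda_1,\dots,\lambda_k$}
\STATE \textbf{1}. Let $x$ solve \eqref{eq:reduced} on $I$ with $\|\delta\|\le\epsilon'$.
\WHILE{$\|R_\lambda(x)\|>\epsilon$}
\STATE \textbf{2.1}. Form $J$ by the chosen rule and set $I\leftarrow I\cup J$.
\STATE \textbf{2.2}. Let $x$ solve \eqref{eq:reduced} on $I$ with $\|\delta\|\le\epsilon'$.
\ENDWHILE
\STATE \textbf{3}. Record $x^*(\lambda)=x$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in \cite{source}, each \eqref{eq:model} is assumed to have a nonempty compact solution set. This serves only to make the steps executable. Indeed, $\Phi+\lambda p$ then has bounded level sets \cite[Corollary 8.7.1]{rockafellar}, and every $L_I$ that occurs contains $x^*(\lambda_0)\in{\rm dom}\,p$. Hence \eqref{eq:reduced} has a solution, for instance with $\delta=0$.

\subsection{A proof without multipliers}

The following proposition is the only estimate we need.

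\begin{proposition}\label{prop:key}
Let $x$ solve the reduced problem on $I$ with error $\delta$. If $R_\lambda(x)\in L_I$, in particular if $I=[n]$, then $\|R_\lambda(x)\|\le\|\delta\|$.
\end{proposition}
\begin{proof}
Put $u:=x-\nabla\Phi(x)$ and $z:=\Prox_{\lambda p}(u)=x-R_\lambda(x)\in L_I$. Since $z$ minimizes $\lambda p+\frac12\|\cdot-u\|^2$ over $\R^n$, it does so over $L_I$, that is, $z=\Prox_{\lambda p_I}(u)$. By \eqref{eq:fermat}, the hypothesis \eqref{eq:reduced} says that $x=\Prox_{\lambda p_I}(u+\delta)$. Hence $\|x-z\|\le\|\delta\|$ by \eqref{eq:nonexp}.
\end{proof}

Rule \eqref{eq:S} sees the excluded coordinates only one at a time. It therefore requires the following property of $p$: for all $I$, $x$ and $v$,
\begin{align}
v\in\partial p_I(x)\ \mbox{ and }\ v_j\in(\partial p(x))_j\ \ \forall j\in\bar I\quad\Longrightarrow\quad v\in\partial p(x).\tag{C}\label{eq:C}
\end{align}
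In Section \ref{sec:condition}, we verify \eqref{eq:C} for the exclusive lasso and show that it cannot be omitted. We can now prove the convergence theorem.

\begin{theorem}\label{thm:main}
Let $p$ be closed, proper and convex.
\begin{itemize}[noitemsep,topsep=2pt]
\item[(1)] Under either rule, every point $x^*(\lambda_i)$ produced by Algorithm \ref{alg:as} satisfies
\[\|R_{\lambda_i}(x^*(\lambda_i))\|\le\epsilon.\]
\item[(2)] Suppose that rule \eqref{eq:R} is used, or that rule \eqref{eq:S} is used and \eqref{eq:C} holds. Then the algorithm produces all of $x^*(\lambda_0),\dots,x^*(\lambda_k)$, with at most $n-|{\rm supp}(x^*(\lambda_0))|$ passes through the while loop in total.
\end{itemize}
\end{theorem}
\begin{proof}
Part (1) is Proposition \ref{prop:key} for $i=0$ and the exit test for $i\ge1$. For part (2), it suffices to show that $J=\emptyset$ implies $\|R_\lambda(x)\|\le\epsilon$, because then every pass enlarges $I$, which never shrinks.

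Under \eqref{eq:R}, $J=\emptyset$ means $R_\lambda(x)\in L_I$, and Proposition \ref{prop:key} applies.

Under \eqref{eq:S}, $J=\emptyset$ gives $\eta\in L_{\bar I}$ with $\|\eta\|^2\le\epsilon^2/2$ such that $v:=(\delta+\eta-\nabla\Phi(x))/\lambda$ satisfies $v_j\in(\partial p(x))_j$ for all $j\in\bar I$. Since $\langle\eta,\cdot\rangle$ vanishes on $L_I$, \eqref{eq:reduced} and \eqref{eq:fermat} give $v\in\partial p_I(x)$. So $v\in\partial p(x)$ by \eqref{eq:C}, that is, $x$ solves \eqref{eq:reduced} on $[n]$ with error $\delta+\eta$. Proposition \ref{prop:key} yields $\|R_\lambda(x)\|^2\le\|\delta\|^2+\|\eta\|^2\le\epsilon^2$.
\end{proof}

The idea of joining the two orthogonal errors $\delta$ and $\eta$ comes from \cite{source}. Note that the proof also bounds by $n$ the number of passes of a loop that starts from an arbitrary index set and adds only a nonempty part of $J$. Thus it covers \cite[Theorems 1 and 2]{mpc} as well.

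\begin{remark}
The multiplier used in \cite{source,mpc} is a vector $y\in L_{\bar I}$ with $\delta+y-\nabla\Phi(x)\in\lambda\partial p(x)$. It exists when $p$ is finite-valued, but not in general, even if $J=\emptyset$. Let $p$ be the indicator function of the disc $x_1^2+(x_2-1)^2\le1$, and take $\Phi=\frac12\|\cdot\|^2$, $I=\{1\}$ and $\delta_1\ne0$. Then $x=0$ is the only feasible point of \eqref{eq:reduced}, and both rules give $J=\emptyset$. Since $\partial p(0)=\{0\}\times(-\infty,0]$, there is no such $y$.
\end{remark}

\subsection{A practical consequence}

For $x\in L_I$, let $R^I_\lambda(x):=x-\Prox_{\lambda p_I}(x-\nabla\Phi(x))$. This is the proximal residual of the problem in the $|I|$ free variables, padded with zeros. The first two sentences of the proof of Proposition \ref{prop:key} do not use the optimality of $x$, and they show that
\begin{align*}
x\in L_I\ \mbox{ and }\ R_\lambda(x)\in L_I\quad\Longrightarrow\quad R_\lambda(x)=R^I_\lambda(x).
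\end{align*}
Under rule \eqref{eq:R}, Theorem \ref{thm:main} therefore remains true if Steps 1 and 2.2 return any $x\in L_I$ with $\|R_\lambda^I(x)\|\le\epsilon$. The inner solver may simply stop on its own residual. By comparison, \cite[Proposition 1]{mpc} obtains an error vector from an additional proximal gradient step, and its sufficient residual tolerance is $\epsilon/(1+L)$, where $L$ is a Lipschitz constant of $\nabla\Phi$.

\section{Regularizers for which the subdifferential rule terminates}
\label{sec:condition}

In this section, we first check \eqref{eq:C} for the regularizer that motivated the AS strategy. We then show what goes wrong without it.

\subsection{The exclusive lasso and related regularizers}

We use the additivity of the directional derivative $p'(x;\cdot)$ over coordinates. This idea is familiar from Tseng's notion of regularity in coordinate descent \cite{tseng}, which Campbell and Allen \cite{campbell} applied to the exclusive lasso.

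\begin{proposition}\label{prop:examples}
Condition \eqref{eq:C} holds for every convex function $p(x)=G(|x_1|,\dots,|x_n|)$ with $G:\R^n\to\R$ differentiable. In particular, it holds for the weighted exclusive lasso \eqref{eq:exclusive}, the lasso $\|x\|_1$ and the elastic net $\|x\|_1+\beta\|x\|^2$, $\beta\ge0$.
\end{proposition}
\begin{proof}
Fix $x,d\in\R^n$. For small $t>0$ we have $|x_j+td_j|=|x_j|+ts_j$, where $s_j$ depends only on $x_j$ and $d_j$. The chain rule therefore gives $p'(x;d)=\sum_jp'(x;d_je_j)$. Let $v$ satisfy the hypotheses of \eqref{eq:C}. Then $v_jd_j\le p'(x;d_je_j)$ for every $j$: for $j\in I$ because $x+td_je_j\in L_I$, and for $j\in\bar I$ because $v_j$ is the $j$-th coordinate of a subgradient of $p$ at $x$. Summing, we get $\langle v,d\rangle\le p'(x;d)\le p(x+d)-p(x)$. As $d$ is arbitrary, $v\in\partial p(x)$.
\end{proof}

Condition \eqref{eq:C} also holds for every separable $p$, finite-valued or not. In that case one sums the inequalities $v_jd_j\le p(x+d_je_j)-p(x)$ directly.

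\subsection{Necessity of the condition}

The while loop may be started from any index set, as is done in \cite[Section 5.2.1]{source} and \cite{mpc}. In that setting, \eqref{eq:C} is exactly what termination requires.

\begin{proposition}\label{prop:necessary}
Suppose that $p$ violates \eqref{eq:C}, and let $\lambda>0$. Then there are a strongly convex quadratic $\Phi$ and a starting set $I$ such that, for all small $\epsilon\ge0$, the while loop with rule \eqref{eq:S} and exact reduced solutions never stops.
\end{proposition}
\begin{proof}
Let $I,x,v$ violate \eqref{eq:C}, and put $\Phi(y):=\frac12\|y-x-\lambda v\|^2$, so that $-\nabla\Phi(x)=\lambda v$. By \eqref{eq:fermat}, $x$ is the unique exact solution of the reduced problem on $I$, while $R_\lambda(x)\ne0$. Rule \eqref{eq:S} gives $J=\emptyset$. For $\epsilon<\|R_\lambda(x)\|$, the loop thus repeats the pair $(I,x)$ forever.
\end{proof}

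\begin{remark}\label{rem:counter}
The failure also occurs with the initialization of Algorithm \ref{alg:as}, for two of the regularizers listed in \cite[Table 1]{source}. Take $n=2$, $b=(1,1)$, $\Phi(x)=\frac12\|x-b\|^2$, $\lambda_0=2$ and $0\le\epsilon<\sqrt2-1$, together with either
\begin{itemize}[noitemsep,topsep=2pt]
\item[(1)] (group lasso) $p(x)=\|x\|$ and $\lambda_1=1$, so that $\Prox_{\lambda_1p}(b)=(1-1/\sqrt2)\,b$; or
\item[(2)] (generalized lasso) $p(x)=\|x\|_1+|x_1-x_2|$ and $\lambda_1=1/2$, so that $\Prox_{\lambda_1p}(b)=b/2$.
\end{itemize}
In both cases $b\in\lambda_0\partial p(0)$, so exact initialization gives $x^*(\lambda_0)=0$ and $I=\emptyset$. This forces $x=0$ at $\lambda_1$. Since $b_j\in[-1,1]=\lambda_1(\partial p(0))_j$ for $j=1,2$, rule \eqref{eq:S} adds no index. Yet $\|R_{\lambda_1}(0)\|=\|\Prox_{\lambda_1p}(b)\|\ge\sqrt2-1>\epsilon$. The loop never stops, so \cite[Proposition 2]{source} is false for general $p$.
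\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Once the support constraint is treated as part of the regularizer, the convergence of adaptive sieving follows from the nonexpansiveness of a single proximal mapping. With the residual rule, this proves the theorem for every closed proper convex regularizer. With the original rule, it proves the accuracy bound in the same generality, and finite termination under condition \eqref{eq:C}. That condition holds for the exclusive lasso models and cannot be dropped.

\end{document}
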